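# A Prior-Free Differential Privacy Mechanism with Network Effects for Crowdsourcing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing initiator who buys private data must weigh accuracy against payments. Luo and Jennings (2020) designed PINE, the optimal uniform price when a user's privacy improves with the number of participants. Their theorem needs a known distribution of privacy sensitivities, a unique equilibrium and a mean-field count of participants. We remove all three requirements by letting users report their sensitivities and letting the initiator weight their data. We keep their accuracy measure and their assumption that data are independent of sensitivities. Let $N$ be the number of users, $T\le1$ the target error and $v$ the penalty for missing it. For a fixed noise level, we design SPRUCE, a mechanism that is truthful in expectation and uses no prior. It costs no more than the best uniform price, chosen in hindsight, for the same population without its two least sensitive users, provided that this benchmark is at most $(v/5)N^{-T^2/6}$. Over all populations, we show that the optimal ratio to the best uniform price is $1+\Theta(T^2)$ as $T\to0$, whereas it is $1+\Theta(T)$ with equal weights. Finally, for smooth distributions with an interior optimum of cost below $v/5$, SPRUCE strictly outperforms PINE in a large-population scaling, although only PINE knows the distribution.

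## 1. Introduction

Rating sites and survey platforms publish statistics computed from personal data. To recruit contributors, the initiator of such a campaign can protect them with differential privacy (Dwork et al., 2006) and pay them for the risk that remains. The two tools interact through a network effect. At a given noise level, an average over more people reveals less about each of them, so each needs less compensation.

Luo and Jennings (2020) used this effect to design PINE. Their main result (Theorems 3 and 4, with Proposition 7) identifies the uniform price that maximizes the initiator's payoff. It rests on three assumptions. The initiator must know the distribution of privacy sensitivities, the participation game must have a unique stable equilibrium, and the number of participants is replaced by its mean-field value. An initiator who faces a new, finite population may be unable to rely on any of these.

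She could instead ask users for their sensitivities and then choose the best price. However, when a small cheap survey and a large expensive one are almost equally good, a single user can tip the choice by overstating his sensitivity. Preventing this requires extra payments. We show that the same near-tie can finance those payments. Blending a little of the cheap survey into the expensive one lowers the payment to first order and raises the variance only to second order.

Our contributions, all for target errors $T\le1$, are as follows.

First, for a fixed noise level, we design SPRUCE (Shifted PRices Under Cost Elicitation). On every profile that satisfies the accuracy condition (7), two additional low-sensitivity users compensate it for having no information at all about the sensitivities (Theorem 1). With no additional users this is impossible (Theorem 4).

Second, we determine the optimal worst-case ratio to the best uniform price in hindsight. For a fixed noise level and small $T$, it is $1+\Theta(T^2)$ with unequal weights and $1+\Theta(T)$ with PINE's plain average (Theorems 2–4). The upper bound for plain averages also holds when the noise level is optimized, a setting that Luo and Jennings left for future work.

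Third, we give conditions on a known distribution under which SPRUCE has a strictly higher expected payoff than PINE on the same large population (Theorem 5).

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat the users and the initiator in turn. Section 6 presents SPRUCE, Section 7 compares it with PINE, and Section 8 concludes. Proofs are in the appendices.

## 2. Related Work

One line of research studies voluntary participation. Ghosh and Ligett (2013) analyze threshold equilibria when privacy depends on the number of participants, and Luo and Jennings (2020) add an optimized payment. Bassily et al. (2026) study coalitions whose members choose their own privacy levels. These models take either the sensitivities or their distribution as known.

A second line elicits sensitivities. Ghosh and Roth (2015) give auctions that need no prior, but the accuracy or the budget is fixed beforehand, so the trade-off between the two does not respond to the reports. Cummings et al. (2023) personalize privacy through weighted averages, an idea that we adopt. Fallah et al. (2024) optimize mean squared error plus payments over such estimators, given a known regular prior. Chen and Zheng (2019) dispense with the prior in a budgeted model without differential privacy and lose a constant factor. For known privacy requirements, Cyffers and Ziani (2026) bound the statistical gain from unequal weights. The gain that we find concerns incentives.

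Our methods draw on prior-free auction design. The upper half of our construction adapts profit extraction with a randomized target (Fiat et al., 2002; Goldberg & Hartline, 2003; Ha & Hartline, 2011). Ray et al. (2015) obtain constant-factor guarantees for prior-free procurement. Indexing targets by a number of removed users resembles the shifted inverse mechanism of Fang et al. (2022), and Theorem 3 uses the exponential mechanism of McSherry and Talwar (2007). Measuring information in additional participants is due to Bulow and Klemperer (1996); see Babaioff et al. (2026) for recent work. Those comparisons hold in expectation over a prior, whereas Theorem 1 holds profile by profile. To our knowledge, using variance reduction to finance truthfulness in this way is new.

## 3. A Prior-Free Model for Crowdsourcing Systems

There are $N$ users. User $j$ holds a bit $d_j$ and a private sensitivity $\theta_j\ge0$. The bits are independent with a common unknown mean, are independent of the sensitivities, and cannot be falsified. The profile $\theta$ is arbitrary. We rank users by sensitivity, break ties by index, and write $\theta_{(1)}\le\dots\le\theta_{(N)}$, with $\theta_{(0)}=0$.

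### 3.1 The Initiator

The initiator chooses weights $w_j\ge0$ that sum to one, or sets $w=0$ to cancel the survey. She publishes $\sum_jw_jd_j$ plus Laplace noise of scale $1/\epsilon$. This release is $\epsilon w_j$-differentially private with respect to $d_j$ (Dwork et al., 2006).

The *effective size* of the survey is $n(w)=1/\|w\|_2^2$, with $n(0)=0$. Let $u_n$ put weight $1/n$ on each of the first $n$ users, and let $u_0=0$. Then $n(u_n)=n$, and each participant has the privacy level $\epsilon/n$ of PINE.

By Hoeffding's (1963) inequality, the probability of an error of at least $T$ is at most $2e^{-n(w)T^2/12}+e^{-T\epsilon/2}$. This is the accuracy measure of Luo and Jennings. We retain their constant $12$, so none of our gains comes from a sharper tail bound. With a penalty $v>0$ for failure and $0<T\le1$, put
$$a=T^2/12,\qquad\gamma=e^a<1.1,\qquad\ell(x)=2ve^{-ax}\quad(x\in\mathbb R).$$

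The parameter $\epsilon$ lies in a given interval $[\epsilon_{\min},\epsilon_{\max}]\subset(0,\infty)$. The noise is *fixed* if this interval is a point, as it is for PINE. Let $\psi(\epsilon)=ve^{-T\epsilon/2}-ve^{-T\epsilon_{\max}/2}$. The initiator's *cost* is
$$C(\theta)=\mathbb E\big[\ell(n(w))+\psi(\epsilon)+\text{total payment}\big],\tag{1}$$
where the expectation is over the mechanism's coins. Her payoff is $-C(\theta)-ve^{-T\epsilon_{\max}/2}$. With fixed noise, $\psi=0$.

### 3.2 The Users

A mechanism maps reported sensitivities to weights, a noise level and payments. User $j$ receives his payment minus $\theta_j\epsilon w_j$. The mechanism is *truthful* if an honest report maximizes his expected payoff whatever the others report. It is *individually rational* (IR) if an honest user's payoff is non-negative for every outcome of the coins. It has *equal weights* if $w$ is always zero or uniform on some set of users.

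We call $x_j=\mathbb E[\epsilon w_j]$ the *risk* of user $j$, and use the following standard result.

**Lemma 1** (Myerson, 1981; Archer & Tardos, 2001). *Suppose that each $x_j(z,\theta_{-j})$ is non-increasing and integrable in $z$. Then the expected payments*
$$t_j(\theta)=\theta_jx_j(\theta)+\int_{\theta_j}^\infty x_j(z,\theta_{-j})\,dz\tag{2}$$
*make the mechanism truthful.*

We pay user $j$ the amount $t_j\epsilon w_j/x_j$, or zero if $x_j=0$. Since $t_j\ge\theta_jx_j$, this also gives IR.

### 3.3 The Benchmark

Let $\Psi(p)=\min_\epsilon\{\psi(\epsilon)+\epsilon p\}$, and let $\epsilon(p)$ be the smallest minimizer. The function $\Psi$ is concave with supergradient $\epsilon(p)$. Hence $\epsilon(\cdot)$ is non-increasing and $\Psi(p)=\int_0^p\epsilon(z)\,dz$. With fixed noise, $\Psi(p)=\epsilon p$. Put $c_n=\Psi(\theta_{(n)})$ and
$$F_k(\theta)=\min_{0\le n\le N}\{\ell(n-k)+c_n\},\qquad k=0,1,2,\dots\tag{3}$$
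Thus $F_k$ discounts every survey by $k$ participants, and $F_k\le F_{k+1}\le\gamma F_k$.

A *threshold equilibrium* for a uniform price is a value $t$ such that exactly the users with $\theta_j\le t$ join, and a user of sensitivity $t$ has a non-negative expected payoff from joining.

**Proposition 1.** *Suppose that the initiator posts any uniform price and noise level and averages the participants' data.*

*(a) Every outcome in which all participants have non-negative payoffs costs at least $F_0(\theta)$.*

*(b) For independent, identically distributed sensitivities, every threshold equilibrium has expected cost at least $\mathbb E[F_0(\theta)]$.*

We call $F_0$ the cost of the *best uniform price in hindsight*. It grants PINE the realized sensitivities and its preferred set of participants.

## 4. The Users' Best Strategies

We now construct a family of deterministic mechanisms, called *rungs*, in each of which honesty is a dominant strategy. For each integer $k$, define
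$$n_k=\begin{cases}\max\{n:\ \ell(n-1)+c_n\le F_k\},&k\ge1,\\ \min\{n:\ \ell(n-k)+c_n\le F_1\},&k\le0,\end{cases}\tag{4}$$
where $0\le n\le N$. Both sets contain every minimizer in the definition of $F_1$. Hence $n_k$ is well defined and non-decreasing in $k$.

*Rung $k$* uses the weights $u_{n_k}$, the noise parameter $\epsilon(\theta_{(n_k)})$ and the payments (2). High rungs select the largest survey that is nearly optimal, and low rungs select the smallest. Let
$$P_k=\begin{cases}F_k-\ell(n_k-1),&k\ge1,\\ c_{n_k},&k\le1.\end{cases}\tag{5}$$
The two cases agree at $k=1$, and $P_k\ge c_{n_k}$ for all $k$.

**Proposition 2.** *In every rung, a user's risk is non-increasing and integrable in his report, so the rung is truthful and IR. The total payment of rung $k$, plus its noise cost $\psi$, is at most $P_{k+1}$.*

In other words, truthfulness moves the payment up by at most one rung. The step from $P_k$ to $P_{k+1}$ can still be large, and the next section shows how to absorb it.

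## 5. Maximizing the Initiator's Payoff

Suppose that we blend the rungs, giving total mass $R_k$ to those numbered at most $k$. By Proposition 2, the payment is governed by the shifted distribution function $R_{k-1}$. The variance is governed by $R_k^2$, because $\langle u_n,u_m\rangle=1/\max(n,m)$. The shift therefore costs nothing if $R_{k-1}$ is slightly larger than $R_k^2$.

Accordingly, let $J=1+\lceil2\ln N\rceil$ and
$$R_k=1-\tfrac13\left(\tfrac35\right)^k\ \ (k\ge0),\qquad R_{-i}=2^{-(5/3)^{i-1}}\ \ (1\le i\le J),\qquad R_k=0\ \ (k<-J).\tag{6}$$
Put $\lambda_k=R_k-R_{k-1}$. The *blend* uses the weights $\sum_k\lambda_ku_{n_k}$ and the corresponding average of the rungs' payments. Our main result bounds its cost.

**Theorem 1.** *Let the noise be fixed and $T\le1$. Suppose that*
$$F_2(\theta)\le\tfrac v5\,N^{-T^2/6}.\tag{7}$$
*Then $n_{-J}\ge24/T^2$, and the cost of the blend satisfies*
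$$C(\theta)\le F_2(\theta)\le F_0(\theta^-),$$
*where $\theta^-$ is $\theta$ without its two least sensitive users.*

Condition (7) asks that some survey be cheap and accurate relative to the penalty $v$. Its dependence on $N$ is mild: for $T=0.1$ and $N\le10^9$, it holds whenever $F_2\le0.19v$.

The next two results hold on every profile. The first keeps PINE's plain average and also chooses the noise level.

**Theorem 2.** *Let $T\le1$, with any interval of noise parameters. The mechanism that runs a uniformly random rung from $\{1,\dots,\lceil4/T\rceil\}$ has equal weights, is IR, and is truthful for every outcome of its coins. On every profile,*
$$C(\theta)\le(1+2T/3)\,F_0(\theta).$$

**Theorem 3.** *Let the noise be fixed and $T\le1$. There is a truthful and IR mechanism such that, on every profile,*
$$C(\theta)\le(1+22T^2)\,F_0(\theta).$$

Both orders of magnitude are optimal, and Theorem 1 cannot be achieved with equal weights.

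**Theorem 4.** *Let the noise be fixed and $T\le1$.*

*(a) For $N\ge2$, every truthful and IR mechanism has a profile with $C\ge(1+T^2/132)F_0$. If $N\ge48/T^2$, this profile satisfies (7).*

*There are also absolute constants $\alpha,T_0>0$ such that, for $T\le T_0$, every truthful and IR mechanism with equal weights has the following properties.*

*(b) If $N=\lfloor24/T^2\rfloor$, some profile has $C\ge(1+\alpha T)F_0$.*

*(c) If $N\ge48/T^2$, some profile that satisfies (7) has $C>F_k$ for all $0\le k\le\alpha T^{-2/3}$.*

Thus, as $T\to0$, plain averaging needs an unbounded number of additional users where the blend needs two.

## 6. The SPRUCE Mechanism

When (7) fails, a rung may be empty and the blend may not be a valid weight vector. Incentives depend only on expected risks and payments, so we can use a lottery in that case. Algorithm 1 gives the resulting mechanism.

**Algorithm 1** SPRUCE

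*Input:* the penalty $v$, the target error $T$ and a fixed noise parameter $\epsilon$.

1. Collect the reported sensitivities and determine the sizes $n_k$ from (4).
2. Set $x=\epsilon\sum_k\lambda_ku_{n_k}$ and determine the expected payments $t_j$ from (2).
3. If $n_{-J}\ge24/T^2$, set $w=x/\epsilon$. Otherwise, draw $k$ with probability $\lambda_k$ and set $w=u_{n_k}$.
4. Collect $d_j$ from each user with $w_j>0$ and pay him $t_j\epsilon w_j/x_j$.
5. If $w\ne0$, publish $\sum_jw_jd_j$ plus Laplace noise of scale $1/\epsilon$.

**Proposition 3.** *For $T\le1$, SPRUCE is truthful, IR and $\epsilon w_j$-differentially private with respect to each $d_j$. Its cost is at most $F_2(\theta)$ when (7) holds, and at most $5v$ on every profile.*

## 7. Comparison with PINE

We now let PINE know the distribution and give SPRUCE no additional users. Suppose that sensitivities are drawn independently from a distribution function $H$ whose density is positive and Lipschitz on its support $[0,\bar\theta]$. Let $N\to\infty$ with $\nu=NT^2/12$ and $\sigma=\epsilon/v$ held constant. The limiting cost, per unit of $v$, of recruiting a fraction $q$ of the users is
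$$\Phi(q)=2e^{-\nu q}+\sigma H^{-1}(q).$$

Let $C_{\rm PINE}$ denote either the optimal mean-field cost $\min_t\{\ell((N-1)H(t)+1)+\epsilon t\}$, from equation (18) of Luo and Jennings, or the expected cost of any uniform price in any threshold equilibrium.

**Theorem 5.** *In this setting, suppose that $\Phi$ attains its minimum over $[0,1]$ at some $q^*\in(0,1)$, and that $\Phi(q^*)<1/5$. Then the cost $C$ of SPRUCE satisfies*
$$\frac Nv\big(C_{\rm PINE}-\mathbb E[C(\theta)]\big)\to+\infty.$$
*In particular, SPRUCE has a strictly higher expected payoff than PINE for all sufficiently large $N$.*

For example, the hypotheses hold for the uniform distribution on $[0,1]$ with $\nu=10$ and $\sigma=1/4$. SPRUCE wins because adapting to the realized gaps between sensitivities is worth more than two users.

## 8. Conclusions

For fixed noise and under condition (7), two additional low-sensitivity users let a truthful mechanism without a prior match the best uniform price in hindsight. On unrestricted profiles, unequal weights reduce the optimal relative loss from order $T$ to order $T^2$.

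Several limitations remain. Unlike PINE, our mechanisms ask users to state their sensitivities, and the privacy guarantee covers their data but not these reports. Our benchmark is the best uniform price, so we do not claim to match the Bayesian optimum over all weighted mechanisms. We also leave open whether one additional user suffices in Theorem 1, and whether some constant number suffices without (7).

## Appendix A. Proof of Proposition 1

(a) If $n\ge1$ users join at price $\pi$, one of them has sensitivity at least $\theta_{(n)}$. Hence $n\pi\ge\epsilon\theta_{(n)}$, and the cost is at least $\ell(n)+c_n$. The same bound is immediate for $n=0$.

(b) Let $q=\Pr[\theta_j\le t]$, and let $n$ be the number of participants. The equilibrium condition gives $\pi\ge\epsilon t\,\mathbb E[1/(1+\mathrm{Bin}(N-1,q))]$. The expected payment is therefore
$$Nq\pi\ge\epsilon t\big(1-(1-q)^N\big)=\epsilon t\Pr[n\ge1].\tag{8}$$
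This is at least $\epsilon\,\mathbb E[\theta_{(n)}]$, so the expected cost is at least $\mathbb E[\ell(n)+c_n]\ge\mathbb E[F_0]$. ∎

## Appendix B. Proof of Proposition 2

Let user $j$ raise his report to $z\ge\theta_j$, and mark the new quantities with primes. His rank moves from $\rho$ to some $\rho'\ge\rho$. We have $c'_n\ge c_n$ for all $n$, with equality when $n<\rho$ or $n>\rho'$. We also have $c'_{n-1}\le c_n$ for $n\ge1$. It follows that
$$F_k\le F'_k\le F_{k+1}.$$
For the second inequality, take a minimizer $n$ for $F_{k+1}$ and use $\max(n-1,0)$ in $F'_k$.

Call a size *admissible* if it belongs to the set in (4) for rung $k$. Suppose that rung $k$ selects $j$ after the change, so that $n'_k\ge\rho'$. We claim that
$$\rho\le n_k\le n'_k\qquad\text{and}\qquad\Psi(z)\le P_{k+1}.\tag{9}$$

*Case $k\ge1$.* If $n_k>\rho'$, then $n_k$ remains admissible, so $n_k\le n'_k$. If $n_k\le\rho'$, the same inequality is immediate.

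Suppose that $n_k<\rho$. Every minimizer for $F_k$ is admissible and hence smaller than $\rho$, so $F'_k=F_k$. Then $n'_k$ was admissible before the change. This gives $n'_k\le n_k<\rho'$, a contradiction.

Finally, $\ell(n'_k-1)+c'_{n'_k}\le F'_k\le F_{k+1}$. Thus $n'_k\le n_{k+1}$, and
$$\Psi(z)\le c'_{n'_k}\le F_{k+1}-\ell(n_{k+1}-1)=P_{k+1}.$$

*Case $k\le0$.* If $n_k<\rho$, then $n_k$ remains admissible and $n'_k\le n_k<\rho'$, a contradiction.

Suppose that $n_k>n'_k$. Every minimizer for $F_1$ is at least $n_k>\rho'$, so $F'_1=F_1$. Then $n'_k$ was admissible before the change, contradicting the minimality of $n_k$.

Finally, put $m=n_{k+1}\ge n_k\ge1$. Then
$$\ell((m-1)-k)+c'_{m-1}\le\ell(m-(k+1))+c_m\le F_1\le F'_1.$$
Hence $n'_k\le m-1$ and $\Psi(z)\le c'_{m-1}\le c_m=P_{k+1}$. This proves (9).

By (9), an unselected user remains unselected when he raises his report, and he is paid nothing. For a selected user, put $p=\theta_{(n_k)}$ and $\bar p=\Psi^{-1}(P_{k+1})\ge p$. His risk at a report $z\ge\theta_j$ is zero when $z>\bar p$. Otherwise it is at most $\epsilon(\max(z,p))/n_k$, since whenever he is selected we have $n'_k\ge n_k$ and $\theta'_{(n'_k)}\ge\max(z,p)$. This proves monotonicity and integrability.

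Summing (2) over the $n_k$ selected users bounds the total payment by $\epsilon(p)p+\Psi(\bar p)-\Psi(p)$. Adding $\psi(\epsilon(p))$ gives $\Psi(\bar p)=P_{k+1}$. If $n_k=0$, both the payment and the noise cost are zero. ∎

## Appendix C. Proof of Theorem 1

Put $y_k=F_{\max(k,1)}-P_k$. Thus $y_k=F_1-c_{n_k}$ for $k\le1$, and $y_k=\ell(n_k-1)$ for $k\ge1$. This sequence is non-increasing and lies in $[0,F_1]$. By (4),
$$\ell(n_k)\le\gamma^{-\min(k,1)}y_k.\tag{10}$$

**Step 1: the cost of the blend.** Since $J\le2+2\ln N$, we have $\gamma^J\le e^{1/6}N^{T^2/6}$. By (7) and (10),
$$\ell(n_{-J})\le\gamma^JF_1\le e^{1/6}v/5<2ve^{-2}=\ell(2/a).\tag{11}$$
Hence $n_k\ge2/a=24/T^2$ for all $k\ge-J$.

Let $G(s)=\ell(1/s)=2ve^{-a/s}$. Its second derivative has the sign of $a-2s$, so $G$ is convex on $(0,a/2]$ and concave on $[a/2,\infty)$. Put $\omega_k=R_k^2-R_{k-1}^2$. The blend has $\|w\|_2^2=\sum_k\omega_k/n_k$, so Jensen's inequality gives $\ell(n(w))\le\sum_k\omega_k\ell(n_k)$. With Proposition 2 and (10), we obtain $C\le S_1+S_2$, where
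$$S_1=\sum_k\lambda_kF_{\max(k+1,1)},\qquad S_2=\sum_{k\ge-J}\big(\omega_k\gamma^{-\min(k,1)}-\lambda_{k-1}\big)y_k.$$

**Step 2: the first sum.** Since $\gamma\le1.1$,
$$\sum_k\lambda_k\gamma^{\max(k,0)}=1+(\gamma-1)\sum_{k\ge0}\gamma^k(1-R_k)=1+\frac{\gamma-1}{3-1.8\gamma}\le\gamma-\frac{\gamma-1}{51}.$$
Let $m$ be a minimizer for $F_2$. Using $F_k\le\gamma^k\ell(m)+c_m$ gives
$$S_1\le F_2-\frac{\gamma(\gamma-1)\ell(m)}{51}\le F_2-\frac{a\,\ell(N)}{51}.\tag{12}$$
This step does not use (7).

**Step 3: partial sums.** Let $Q_k=\sum_{i\le k}\omega_i\gamma^{-\min(i,1)}$. We show that
$$Q_k\le R_{k-1}\qquad\text{for all }k>-J.\tag{13}$$
For $1\le i\le J$, put $b_i=\gamma^{i-1}R_{-i}^2$. Then $b_1=1/4$, and for $i<J$,
$$b_{i+1}/b_i=\gamma R_{-i}^{4/3}\le1.1\cdot2^{-4/3}<7/16.$$

For $1\le i<J$, summation by parts gives
$$Q_{-i}=\gamma b_i+(\gamma-1)\sum_{i<h\le J}b_h\le(2\gamma-1)b_i\le\gamma^{i+1}R_{-i}^2.$$
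The inequality $(i+1)/12\le\frac{\ln2}3(5/3)^{i-1}$ holds for $i=1$, and hence for all $i$ by induction. It implies $\gamma^{i+1}\le R_{-i}^{-1/3}$. Thus $Q_{-i}\le R_{-i}^{5/3}=R_{-i-1}$.

Next, $\sum_ib_i\le4/9$, so
$$Q_0=\tfrac49+(\gamma-1)\sum_ib_i\le\tfrac49\gamma<\tfrac12=R_{-1}.$$

For $k\ge1$, put $x=1-R_k\in[0,1/5]$. Then
$$Q_k-R_{k-1}\le\frac{4\gamma}9+\frac{(1-x)^2-4/9}{\gamma}-1+\frac{5x}3.$$
The right side is convex in each of $\gamma$ and $x$ separately. At the corners $(\gamma,x)=(1,0)$, $(1,\frac15)$, $(\frac{11}{10},0)$ and $(\frac{11}{10},\frac15)$, its values are $0$, $-\frac2{75}$, $-\frac1{165}$ and $0$. This proves (13).

**Step 4: the second sum.** The sum $S_2$, truncated at $M>-J$, equals
$$\sum_{k=-J}^{M-1}(Q_k-R_{k-1})(y_k-y_{k+1})+(Q_M-R_{M-1})y_M.$$
By (13), only the term $k=-J$ can be positive. Using (11) and $(5/3)^{J-1}\ge N$, we get
$$S_2\le\gamma^JR_{-J}^2F_1\le2ve^{-2}4^{-N}.$$
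Step 1 gives $N\ge2/a\ge24$. Hence
$$\frac{a\,\ell(N)}{51}\ge2v\cdot\frac{2e^{-N/12}}{51N}\ge2ve^{-2}4^{-N}.$$
Together with (12), this proves $C\le F_2$.

Finally, the term of size $n\ge1$ in $F_0(\theta^-)$ is $\ell(n)+c_{n+2}\ge F_2(\theta)$. The term of size zero is $2v$, which exceeds $F_2(\theta)$ by (7). ∎

## Appendix D. Proof of Theorem 2

The incentive properties follow from Proposition 2. Let $M=\lceil4/T\rceil$, and define $y_k$ as in Appendix C. For $k\ge1$, rung $k$ costs at most $y_k/\gamma+F_{k+1}-y_{k+1}$. Moreover,
$$\sum_{k=1}^M(y_k/\gamma-y_{k+1})\le y_1/\gamma\le F_1/\gamma\le F_0.$$
We have $F_{k+1}\le\gamma^{k+1}F_0$, $2a\le T/6$ and $(M+1)a\le T/2$. Convexity of $k\mapsto\gamma^k$ therefore gives
$$\frac C{F_0}\le\frac1M+\frac{\gamma^2+\gamma^{M+1}}2\le\frac T4+\frac{e^{T/6}+e^{T/2}}2.$$
The last expression is convex in $T$. It equals $1$ at $T=0$ and is below $5/3$ at $T=1$, so it is at most $1+2T/3$. ∎

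## Appendix E. Proof of Theorem 3

If $T^2>1/30$, Theorem 2 suffices. Otherwise put $\kappa=1/(9a)\ge40$. Rescale the sensitivities so that $\epsilon=1$. For $p\ge0$, let $N_p$ be the number of reports that are at most $p$, and let $f(p)=\ell(N_p)+p$. Then $\min f=F_0$.

**The mechanism.** Let $\varphi=f^{-\kappa}/Z$ be a probability density on $[0,\infty)$. Draw two independent points from it and order them as $p\le p'$. Put $n=N_p$, $m=N_{p'}$ and $r=n/m$, with $r=0$ if $n=0$. With probability $1/(2-r)$, use the weights
$$\tfrac r2u_n+(1-\tfrac r2)u_m.$$
Otherwise use $u_n$. The conditional mean of the weights is $(u_n+u_m)/2$, so
$$x_j=\int_{\theta_j}^\infty\frac{\varphi(p)}{N_p}\,dp.$$
Payments are given by (2). Define
$$g=f-F_0,\qquad\bar g=\int g\varphi,\qquad\Gamma=\mathbb E[r(p'-p)].$$
Both $\bar g$ and $\Gamma$ are finite because $\kappa>2$.

**Truthfulness.** At report $z$, the risk of user $j$ is the mass of $[z,\infty)$ times the conditional mean of $1/N_p$ on that set. Raising the report to $z'$ lowers $f^{-\kappa}$ on $[z,z')$ and leaves it unchanged elsewhere. The mass of $[0,z)$ therefore does not fall, so the first factor does not rise. The second factor does not rise either, since $1/N_p$ is non-increasing and neither $N_p$ nor the conditional density on $[z',\infty)$ has changed. Integrability follows from the next estimate.

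**Payments.** Let $j$ report $z>\theta_j$, and put $\eta=\int_{\theta_j}^z\varphi$. On $[\theta_j,z)$, the function $f^{-\kappa}$ is multiplied by at least $\gamma^{-\kappa}\ge8/9$. Hence $Z$ is multiplied by at least $1-\eta/9$, and
$$x_j(z,\theta_{-j})\le\Big(1+\frac\eta8\Big)\int_z^\infty\frac{\varphi(p')}{N_{p'}}\,dp'.$$
Substituting into (2), summing over $j$ and exchanging integrals gives
$$\sum_jt_j\le\int p\varphi(p)\,dp+\frac18\iint_{p<p'}r\,(p'-p)\varphi(p)\varphi(p')\,dp\,dp'=\int p\varphi(p)\,dp+\frac\Gamma{16}.$$

**Accuracy.** Put $\Delta=\ell(n)-\ell(m)$. The mixed weight vector has effective size
$$\frac m{1+r(1-r)/4}\ge m-\frac r4(m-n).$$
By convexity of $\ell$, its loss is at most $\ell(m)+r\Delta/4$. Given the two draws, the expected loss is therefore at most
$$\ell(n)-\frac{1-r/4}{2-r}\Delta\le\frac{\ell(n)+\ell(m)}2-\frac{r\Delta}8.$$
Since $\Delta\ge p'-p-g(p')$, we have $\mathbb E[r\Delta]\ge\Gamma-2\bar g$. Adding the payments yields
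$$C\le F_0+\tfrac54\bar g-\tfrac1{16}\Gamma.\tag{14}$$

**Bounding $\bar g$.** Choose the unit of money so that $F_0=1$. Then $\ell(0)\ge1$. If $p^*$ minimizes $f$, then $f(p^*+t)\le1+t$ for $t\ge0$, so $Z\ge1/\kappa$.

Fix $y>0$, and put $b=(1+y)^{-\kappa/2}$ and $s=1/(\kappa b)$. On $B=\{g>y\}$ we have $\varphi\le\kappa b^2$. The part of $B$ in any interval of length $s$ thus has mass at most $b$. Let $q$ be the mass of
$$S=\{p\in B:\ g(p)\le s,\ 2s\le p\le1-s\}.$$
Since $g(p)\le s$ implies $p\le1+s$, Markov's inequality shows that $B$ has mass at most $q+4b+\bar g/s$.

Suppose that $p<p'$ lie in $S$, on the same side of $1/2$, and that $\delta=p'-p\ge s$. Then $p(1-p')\ge s/2$. We also have
$$an\ge1-\ell(n)=p-g(p)\ge p/2,\qquad\ell(m)\ge1-p',\qquad a(m-n)\ell(m)\le\Delta\le2\delta.$$
Consequently $m/n\le1+8\delta/s\le9\delta/s$, and so $r\delta\ge s/9$.

The two draws form such a pair with probability at least $q^2/2-2bq$. Hence $\Gamma\ge sq(q-4b)/18$, which gives $q\le4b+\sqrt{18\Gamma/s}$. For a single draw from $\varphi$, we conclude that
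$$\Pr[g>y]\le8b+\kappa b\bar g+\sqrt{18\kappa\Gamma b}.$$

Let $y_0=e^{16/\kappa}-1\le20/\kappa$. Since $\kappa\ge40$,
$$\int_{y_0}^\infty b\,dy=\frac{(1+y_0)e^{-8}}{\kappa/2-1}\le\frac1{900\kappa},\qquad\int_{y_0}^\infty\sqrt b\,dy=\frac{(1+y_0)e^{-4}}{\kappa/4-1}\le\frac1{8\kappa}.$$
Integrating the tail bound gives
$$\bar g\le\frac{20}\kappa+\frac8{900\kappa}+\frac{\bar g}{900}+\frac18\sqrt{\frac{18\Gamma}\kappa}.$$
The last term is at most $\Gamma/25+2/\kappa$, so $\bar g\le23/\kappa+\Gamma/20$. By (14), $C\le1+115/(4\kappa)\le1+22T^2$. ∎

## Appendix F. Proof of Theorem 4

Rescale so that $\epsilon=1$, and put $\tau=a\ell(N)$. Convexity gives $\ell(x)\ge\ell(N)+\tau(N-x)$ for all $x$. We use two further observations.

First, a user of sensitivity zero must be paid at least $P$ times the risk that he would receive by reporting $P$. Indeed, IR guarantees that payment at the report $P$, and the risk costs him nothing.

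Second, if $N\ge4/a$, then every profile with $F_2\le2\ell(N)$ satisfies (7). This is because $a(N-2\ln N)\ge3aN/4>\ln20$.

**Part (a).** Let $P=\tau/2$. Consider the profile in which user $j$ has sensitivity $P$ and all others have zero, and let $q_j/N$ be his risk there. We have $F_0\le\ell(N)+\tau/2$ on this profile.

Every outcome satisfies $n(w)\le N-1+2Nw_j$. This is trivial if $w_j\ge1/(2N)$. Otherwise it follows from $n(w)\le(N-1)/(1-w_j)^2\le(N-1)/(1-2w_j)$. Hence $C\ge\ell(N)+\tau(1-2q_j)$.

If some $q_j\le1/5$, then $C-F_0\ge\tau/10$ on the corresponding profile. Otherwise, the first observation shows that payments on the all-zero profile exceed $P/5=\tau/10$, while $F_0=\ell(N)$ there. In both cases,
$$\frac C{F_0}\ge1+\frac a{10(1+a/2)}\ge1+\frac{T^2}{132}.$$
All of these profiles have $F_2\le2\ell(N)$.

**Parts (b) and (c).** By permuting the users at random, we may assume that the mechanism is symmetric. Take an integer $d\ge7$ with $4d^2\le\min(N,2/a)$. Put
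$$\Delta_i=\ell(N-i)-\ell(N),\qquad P=\Delta_{d^2}\in[\tau d^2,2\tau d^2].$$
For $1\le i\le2d^2$, let profile $i$ have $i$ users of sensitivity $P$ and $N-i$ users of sensitivity zero. Let $q_i/N$ be the risk of each user of sensitivity $P$, and put $\bar q_i=\min(q_i,1)$. Let $X$ be the largest value of $C-F_0$ on these profiles. Set $\eta=0$ if $N\le2/a$, and $\eta=4\tau ad^4$ otherwise. We claim that
$$X+\eta>\tau d/100.\tag{15}$$

Consider an outcome on profile $i$ with $n\ge N-i$ participants. The users of sensitivity $P$ have total weight at least $ir/N$, where
$$r=\frac{N(n-N+i)}{in}\in[0,1],\qquad\frac1n=\frac{1-r}{N-i}+\frac rN.$$
We have $\ell(n)\ge\ell(N-i)-r\Delta_i-\eta$. For $N\le2/a$, this follows from the concavity of $G$ on $[a/2,\infty)$. For larger $N$, it follows from $1-r\le(N-n)/i$, $\Delta_i\le\tau i(1+ai)$ and $\ell(n)\ge\ell(N)+\tau(N-n)$. Outcomes with $n<N-i$ have loss above $\ell(N-i)$. The expected loss is therefore at least $\ell(N-i)-\bar q_i\Delta_i-\eta$.

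For $i<2d^2$, IR and the first observation give payments of at least $Pq_i+P(1-i/N)(q_{i+1}-q_i)$. Also, $F_0\le\ell(N-i)-\max(\Delta_i-P,0)$. Combining these bounds,
$$X+\eta\ge e_i+P(q_i-\bar q_i)+P(1-i/N)(q_{i+1}-q_i),$$
where $e_i=(P-\Delta_i)\bar q_i$ for $i\le d^2$ and $e_i=(\Delta_i-P)(1-\bar q_i)$ for $i\ge d^2$. In both cases $e_i\ge0$.

Suppose that (15) fails. Since $1/2\le1-i/N\le1$, we obtain
$$\bar q_{i+1}-\bar q_i\le\frac1{50d}-\frac{e_i}P.\tag{16}$$
On the windows $[d^2-6d,d^2-3d)$ and $[d^2+3d,d^2+6d)$, we have $|\Delta_i-P|\ge3\tau d$. If $\bar q_i>1/3$ throughout the first window, then $e_i/P\ge1/(2d)$ there. By (16), $\bar q$ would fall by more than one across it, which is impossible. Hence $\bar q_i\le1/3$ somewhere in the first window. In the same way, $\bar q_i\ge2/3$ somewhere in the second. But (16) allows a rise of at most $12/50<1/3$ between these points. This proves (15).

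All of these profiles have $F_0\le e^{1/2}\ell(N)$, and hence $F_2\le2\ell(N)$. The following choices of $d$ meet our requirements when $T$ is small enough.

For (b), take $d=\lfloor\sqrt N/2\rfloor$. Then $\eta=0$, and some profile has $C/F_0\ge1+ad/200$. Here $ad=\Theta(T)$.

For (c), take $d=\lfloor(800a)^{-1/3}\rfloor=\Theta(T^{-2/3})$. Then $\eta\le\tau d/200$, so $X>\tau d/200$. For $k\le d/800$, we have $F_k-F_0\le(\gamma^k-1)F_0\le4k\tau<X$. ∎

## Appendix G. Proof of Proposition 3

In both branches of Step 3, each user's risk is the $\lambda$-average of his risks in the rungs. By Proposition 2, it is non-increasing in his report. By Proposition 2 and (12), the payments (2) sum to at most $S_1\le F_2\le2\gamma^2v$. Lemma 1 therefore applies, and the cost is at most $2v+2\gamma^2v<5v$.

The weights and payments do not depend on the data. Changing $d_j$ moves the weighted average by at most $w_j$, which gives the privacy guarantee. Under (7), Theorem 1 shows that SPRUCE uses the blend and costs at most $F_2$. ∎

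## Appendix H. Proof of Theorem 5

Divide all costs by $v$, and write $\Phi^*=\Phi(q^*)$. Note that $a=\nu/N$.

**PINE.** The mean-field cost is at least $\Phi^*/\gamma$. By Jensen's inequality and (8), a threshold equilibrium with participation probability $q$ costs at least
$$2e^{-\nu q}+\sigma H^{-1}(q)\big(1-(1-q)^N\big).$$
If $\nu q\le1$, this exceeds $\Phi^*$. Otherwise it is at least $\Phi^*-\sigma\bar\theta e^{-N/\nu}$. Under either definition, $C_{\rm PINE}\ge\Phi^*-O(1/N)$.

**The benchmark.** Write $\theta_{(i)}=H^{-1}(U_{(i)})$ for uniform order statistics $U_{(i)}$. Put $X_i=2e^{-ai}+\sigma\theta_{(i)}$ and $n=\lfloor q^*N\rfloor$. The variable $U_{(n)}$ has mean $q^*+O(1/N)$ and variance $O(1/N)$, and $H^{-1}$ has a Lipschitz derivative. Hence
$$\mathbb E[X_n]=\Phi^*+O(1/N),\qquad\operatorname{Var}(X_n)=O(1/N).$$

Since $\Phi'(q^*)=0$, we may put $\beta=2\nu e^{-\nu q^*}=\sigma(H^{-1})'(q^*)>0$. For a fixed integer $j\ge1$, the scaled spacing $N(U_{(n+j)}-U_{(n)})$ converges in distribution to a sum $Y_j$ of $j$ independent unit exponentials. Therefore $N(X_n-X_{n+j})$ converges in distribution to $\beta(j-Y_j)$.

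We have $F_0\le X_n-\max(X_n-X_{n+j},0)$. By Fatou's lemma,
$$\liminf_{N\to\infty}N(\Phi^*-\mathbb E[F_0])\ge\beta\,\mathbb E[\max(j-Y_j,0)]-K,$$
where $K$ does not depend on $j$. By the central limit theorem, the right side tends to infinity with $j$. Thus $N(\Phi^*-\mathbb E[F_0])\to\infty$.

**SPRUCE.** We have $F_2\le\gamma^2X_n$, $\Phi^*<1/5$ and $N^{-T^2/6}\to1$. By Chebyshev's inequality, (7) fails with probability $O(1/N)$. Proposition 3 then gives
$$\mathbb E[C]\le\gamma^2\,\mathbb E[F_0]+O(1/N)=\mathbb E[F_0]+O(1/N).$$
Combining the three estimates proves the theorem. ∎

## References

Archer, A., & Tardos, É. (2001). Truthful mechanisms for one-parameter agents. In *IEEE Symposium on Foundations of Computer Science*.

Babaioff, M., Feng, Y., & Luo, Z. (2026). Strengthening Bulow-Klemperer-style results for multi-unit auctions. arXiv:2602.11959.

Bassily, R., Donahue, K., Sen, D., Zhao, A., & Ziani, J. (2026). Data sharing with endogenous choices over differential privacy levels. arXiv:2602.09357.

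Bulow, J., & Klemperer, P. (1996). Auctions versus negotiations. *American Economic Review*, *86*(1), 180–194.

Chen, Y., & Zheng, S. (2019). Prior-free data acquisition for accurate statistical estimation. In *ACM Conference on Economics and Computation*.

Cummings, R., Elzayn, H., Gkatzelis, V., Pountourakis, E., & Ziani, J. (2023). Optimal data acquisition with privacy-aware agents. In *IEEE Conference on Secure and Trustworthy Machine Learning*.

Cyffers, E., & Ziani, J. (2026). Limits of personalizing differential privacy budgets. arXiv:2605.13503.

Dwork, C., McSherry, F., Nissim, K., & Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*.

Fallah, A., Makhdoumi, A., Malekian, A., & Ozdaglar, A. (2024). Optimal and differentially private data acquisition: Central and local mechanisms. *Operations Research*. arXiv:2201.03968.

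Fang, J., Dong, W., & Yi, K. (2022). Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In *ACM Conference on Computer and Communications Security*.

Fiat, A., Goldberg, A. V., Hartline, J. D., & Karlin, A. R. (2002). Competitive generalized auctions. In *ACM Symposium on Theory of Computing*.

Ghosh, A., & Ligett, K. (2013). Privacy and coordination: Computing on databases with endogenous participation. In *ACM Conference on Electronic Commerce*.

Ghosh, A., & Roth, A. (2015). Selling privacy at auction. *Games and Economic Behavior*, *91*, 334–346.

Goldberg, A. V., & Hartline, J. D. (2003). Competitiveness via consensus. In *ACM-SIAM Symposium on Discrete Algorithms*.

Ha, B. Q., & Hartline, J. D. (2011). Mechanism design via consensus estimates, cross checking, and profit extraction. arXiv:1108.4744.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*(301), 13–30.

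Luo, Y., & Jennings, N. R. (2020). A differential privacy mechanism that accounts for network effects for crowdsourcing systems. *Journal of Artificial Intelligence Research*, *69*, 1127–1164.

McSherry, F., & Talwar, K. (2007). Mechanism design via differential privacy. In *IEEE Symposium on Foundations of Computer Science*.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, *6*(1), 58–73.

Ray, A., Mandal, D., & Narahari, Y. (2015). Profit maximizing prior-free multi-unit procurement auctions with capacitated sellers. arXiv:1504.01020.
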